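\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm,algpseudocode}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\ag}{\alpha_{\mathrm{glob}}}

\begin{document}
\begin{frontmatter}

\title{Exact Forcing Thresholds of Inexact Policy Iteration for Every Markov Decision Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inexact policy iteration stops each policy evaluation once the residual is reduced by a forcing term $\alpha$. Local contraction is known for $\alpha<(1-\gamma)/(1+\gamma)$, a range that vanishes as the discount factor $\gamma$ tends to one. We determine the exact range for every finite Markov decision process (MDP). The method converges locally if and only if $\kappa^k\alpha_0\cdots\alpha_{k-1}\to0$, where $\kappa$ is a maximum cycle mean over the optimal policies, and $\kappa\alpha$ is its exact worst-case rate. As $\gamma\to1$, the threshold $1/\kappa$ has order $(1-\gamma)^q$, and the possible exponents are exactly $0,\frac12,\frac23,\dots$ and $1$. We then characterize global convergence on each MDP, and obtain ranges of $\alpha$ that do not vanish as $\gamma\to1$ for all ergodic MDPs and for unichain MDPs with generic costs. Finally, we show that for $\gamma\ge\frac12$ GMRES itself attains the worst local threshold.
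\end{abstract}

\begin{keyword}
Optimal control; Dynamic programming; Inexact semismooth Newton methods; GMRES.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Discounted stochastic control problems on finite spaces are solved through the Bellman equation, and policy iteration (PI) is one of the standard methods for it \citep{Puterman,Bertsekas}. PI can be read as a semismooth Newton method \citep{G22a}. Each of its iterations solves a linear system with one unknown per state, which is the bottleneck for large problems.

To reduce this cost, \citet{G22b} introduced \textit{inexact policy iteration}, in which an iterative solver such as GMRES reduces the linear residual by a factor $\alpha_k$. Their main theorem assumes non-spurious greedy policies and $\alpha_k\le\alpha<\frac{1-\gamma}{1+\gamma}$. It gives local Q-linear convergence with rate $\frac{1+\gamma}{1-\gamma}\alpha$, and Q-superlinear convergence if $\alpha_k\to0$. \citet{G24} add sufficient conditions for global convergence and study several inner solvers, while \citet{Zhou} obtain global convergence for a different scheme based on a line search. For smooth equations every $\alpha<1$ is locally admissible \citep{DES}, whereas the semismooth theory asks for sufficiently small forcing terms \citep{MQ}. To our knowledge, none of these works identifies the forcing terms that a given MDP tolerates. The question matters because the guaranteed range is $\alpha<0.0051$ at $\gamma=0.99$, although the experiments of \citet{G22b} show little sensitivity to $\gamma$.

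We answer this question without modifying the method (Section~\ref{sec:IPI}). In Subsection~\ref{sec:local} we give a necessary and sufficient condition for local convergence, valid for every finite MDP and every forcing sequence, together with the exact rate and an explicit neighborhood. It contains the theorem of \citet{G22b} and needs no assumption on the greedy policies. We also classify how the threshold scales as $\gamma\to1$. In Subsection~\ref{sec:global} we characterize global convergence on each MDP and derive ranges of $\alpha$ that are independent of $\gamma$. Section~\ref{sec:examples} shows that all the scaling exponents occur, that fast mixing alone does not give a global range independent of $\gamma$, and that the local obstruction is real for GMRES. Section~\ref{sec:setting} collects the notation and the background.

\section{Problem Setting \& Background}\label{sec:setting}

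An MDP has states $\mathcal S=\{1,\dots,n\}$, finite nonempty action sets $\mathcal A(s)$, transition probabilities $p_{ss'}(a)$, stage costs $g(s,a)$ and a discount factor $\gamma\in(0,1)$. A policy $\pi$ in the set $\Pi=\prod_s\mathcal A(s)$ has transition matrix $P^\pi$ and cost vector $g^\pi$. Throughout, $\|\cdot\|$ is the infinity-norm, $\one$ is the all-ones vector, $\spn(x)=\max_sx(s)-\min_sx(s)$, and vector inequalities and maxima are componentwise.

\subsection{Dynamic Programming}

We set
\begin{gather*}
J^\pi=I-\gamma P^\pi,\qquad r^\pi(V)=J^\pi V-g^\pi,\\
r(V)=\max_{\pi\in\Pi}r^\pi(V).
\end{gather*}
The cost $V^\pi$ of $\pi$ is the root of $r^\pi$, and the optimal cost $V^*$ is the root of the Bellman residual function $r$. A policy is \textit{greedy} at $V$ if $r^\pi(V)=r(V)$. The set $\Pi^*$ of optimal policies consists of those greedy at $V^*$, and it is a product of sets of optimal actions. We use the standard facts $(J^\pi)^{-1}\ge0$, $\|(J^\pi)^{-1}\|=1/(1-\gamma)$ and
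\begin{equation}\label{eq:equiv}
(1-\gamma)\|V-V^*\|\le\|r(V)\|\le(1+\gamma)\|V-V^*\|.
\end{equation}

The space $\mathcal H^\pi=\ker(I-P^\pi)$ has dimension equal to the number of recurrent classes of $P^\pi$. The MDP is \textit{unichain} if this number is one for every policy, and \textit{ergodic} if every $P^\pi$ is irreducible.

The ergodicity coefficient $\tau\in[0,1]$ is the largest total variation distance between a row of $P^\pi$ and a row of $P^\sigma$, over all $\pi,\sigma\in\Pi$. Two such rows applied to a vector $x$ give values that differ by at most $\tau\spn(x)$. Hence
\begin{equation}\label{eq:span}
\begin{aligned}
\|(P^\pi-P^\sigma)x\|&\le\tau\spn(x),\\
\spn(J^\pi x)&\ge(1-\gamma\tau)\spn(x).
\end{aligned}
\end{equation}
We write $\tau^*\le\tau$ for the same coefficient computed over $\Pi^*$. For optimal policies, \eqref{eq:span} holds with $\tau^*$.

\subsection{GMRES}

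Consider a non-singular system $JV=g$, a starting point $V_0$ and $b=JV_0-g$. The $i$-th GMRES iterate minimizes $\|JV-g\|_2$ over $V_0+\operatorname{span}\{b,\dots,J^{i-1}b\}$ \citep{SS}. Equivalently, it is the unique point of this affine space whose residual is orthogonal to $Jb,\dots,J^ib$.

\section{Inexact Policy Iteration Methods}\label{sec:IPI}

Algorithm~\ref{alg} recalls the class of methods of \citet{G22b}.

\begin{algorithm}
\caption{Inexact Policy Iteration}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $V_0\in\mathbb R^n$, $\{\alpha_k\}\subset[0,1)$
\For{$k=0,1,\dots$}
\State select $\pi_k$ greedy at $V_k$
\State select $V_{k+1}$ with $\|r^{\pi_k}(V_{k+1})\|\le\alpha_k\|r(V_k)\|$
\EndFor
\end{algorithmic}
\end{algorithm}

A \textit{step} is any choice of $\pi_k$ and $V_{k+1}$ allowed by the algorithm, and a \textit{run} is an infinite sequence of steps. As in the theorem we improve, the inner solver and the tie-breaking rule are therefore arbitrary. The method is \textit{locally convergent} if all runs starting in some neighborhood of $V^*$ converge to $V^*$, and \textit{globally convergent} if all runs do. A run that reaches $V^*$ stays there.

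\subsection{Inexact GMRES Policy Iteration}

The instance iGMRES-PI applies GMRES to $J^{\pi_k}V=g^{\pi_k}$, starting from $V_k$ and restarting every $W$ iterations. It returns the first iterate that passes the test in line~4. All the convergence guarantees below apply to it whenever its inner loop terminates.

\subsection{Theoretical Analysis: Local Contraction}\label{sec:local}

We first describe the iteration near $V^*$. Let $\delta^*$ be the smallest positive value of
\[
g(s,a)+\gamma\sum_{s'}p_{ss'}(a)V^*(s')-V^*(s),
\]
with $\delta^*=\infty$ if every action is optimal. For $\sigma\in\Pi^*$ define the polyhedral cone
\[
C_\sigma=\{e\in\mathbb R^n:P^\sigma e\le P^\pi e\ \text{ for all }\pi\in\Pi^*\}.
\]
Every $C_\sigma$ contains $\one$. These cones cover $\mathbb R^n$, because $\Pi^*$ is a product set.

\begin{lem}\label{lem:greedy}
For $\pi\in\Pi^*$ we have $r^\pi(V^*+e)=J^\pi e$. If $2\gamma\|e\|<\delta^*$, the policies greedy at $V^*+e$ are exactly the $\sigma\in\Pi^*$ with $e\in C_\sigma$.
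\end{lem}
\begin{pf}
The identity follows from $r^\pi(V^*)=0$. Adding $e$ to $V^*$ changes the value of each action by at most $\gamma\|e\|$, so no suboptimal action becomes greedy. The optimal actions are tied at $V^*$, so they are ranked by the expected value of $e$.~\qed
\end{pf}

The amplification of the residual when the policy changes from $\pi\in\Pi^*$ to $\sigma\in\Pi^*$ is
\begin{equation}\label{eq:w}
w(\pi,\sigma)=\max\{\|J^\sigma e\|:e\in C_\sigma,\ \|J^\pi e\|\le1\}.
\end{equation}
The constant that governs the local behavior is
\begin{equation}\label{eq:kappa}
\kappa=\max\Big(\prod_{i=0}^{N-1}w(\pi_i,\pi_{i+1})\Big)^{1/N},
\end{equation}
where the maximum is over $N\ge1$ and pairwise distinct $\pi_0,\dots,\pi_{N-1}\in\Pi^*$, with $\pi_N=\pi_0$. We compare it with $K=\max_{\pi,\sigma\in\Pi^*}\|J^\sigma(J^\pi)^{-1}\|$.

\begin{lem}\label{lem:kappa}
We have $1\le w(\pi,\sigma)\le K$ and
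\[
\sqrt K\le\kappa\le K\le\frac{1+\gamma\tau^*}{1-\gamma\tau^*}\le\frac{1+\gamma}{1-\gamma}.
\]
Moreover, $\kappa=1$ if and only if all optimal policies have the same transition matrix.
\end{lem}
\begin{pf}
The choice $e=\one/(1-\gamma)$ gives $w\ge1$. Dropping the cone constraint gives $w\le K$, and so $\kappa\le K$.

Choose $\pi,\pi'\in\Pi^*$, a vector $e$ with $\|J^\pi e\|=1$, and a state $s$ with $(J^{\pi'}e)(s)=K$. Choose $\sigma$ with $e\in C_\sigma$. Then $J^\sigma e\ge J^{\pi'}e$, so $w(\pi,\sigma)=K$. If $\sigma=\pi$, then $K=1$. Otherwise the cycle $(\pi,\sigma)$ gives $\kappa\ge\sqrt K$.

For any $\pi,\sigma\in\Pi^*$ we have $J^\sigma e=J^\pi e+\gamma(P^\pi-P^\sigma)e$. If $\|J^\pi e\|\le1$, then \eqref{eq:span} gives $\spn(e)\le2/(1-\gamma\tau^*)$ and $\|J^\sigma e\|\le1+2\gamma\tau^*/(1-\gamma\tau^*)$. This is the bound on $K$.

If the optimal transition matrices coincide, then $\kappa=K=1$. Conversely let $\kappa=1$, so that $K=1$, and let $\pi,\sigma\in\Pi^*$ differ in one state. The matrix $G=J^\sigma(J^\pi)^{-1}$ and its inverse have unit row sums and unit norm. Both are therefore stochastic, and so $G$ is a permutation matrix. It agrees with $I$ in $n-1$ rows, hence $G=I$ and $P^\sigma=P^\pi$. Any two optimal policies are joined by such single changes within $\Pi^*$.~\qed
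\end{pf}

\begin{lem}\label{lem:eig}
There is $u:\Pi^*\to[1,\kappa]$ such that
\[
\max_{\sigma\in\Pi^*}w(\pi,\sigma)u(\sigma)=\kappa\,u(\pi)\quad\text{for all }\pi\in\Pi^*.
\]
\end{lem}
\begin{pf}
By the Perron--Frobenius theorem in max algebra \citep{Bapat}, a matrix with positive entries has a positive max-times eigenvector, whose eigenvalue is the largest geometric cycle mean. Normalize it by $\min u=1$. Since $w\ge1$, we have $u(\sigma)\le\kappa u(\pi)$ for all $\pi,\sigma$, and so $u\le\kappa$.~\qed
\end{pf}

In the spirit of the extremal norms of \citet{Barabanov}, we measure progress on the ball $2\gamma\|V-V^*\|<\delta^*$ by
\[
\Psi(V)=\|r(V)\|\,\max\{u(\pi):\pi\text{ greedy at }V\}.
\]
It satisfies $\|r(V)\|\le\Psi(V)\le\kappa\|r(V)\|$. The following theorem is our main result.

\begin{thm}[exact local contraction]\label{th:local}
Consider any finite MDP and any $\{\alpha_k\}\subset[0,1)$. Let $\bar\rho=(1-\gamma)\delta^*/(2\gamma)$, $\Lambda_0=1$ and $\Lambda_k=\kappa^k\alpha_0\cdots\alpha_{k-1}$.
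\begin{enumerate}
\item[(i)] If $\|r(V_k)\|<\bar\rho$, the values of $\Psi(V_{k+1})$ over all steps from $V_k$ form exactly the interval $[0,\kappa\alpha_k\Psi(V_k)]$. Every such step also satisfies
\[
\|V_{k+1}-V^*\|\le\tfrac{1+\gamma}{1-\gamma}\alpha_k\|V_k-V^*\|.
\]
\item[(ii)] Suppose that $\bar\Lambda=\sup_k\Lambda_k$ is finite and that $\kappa\bar\Lambda\|r(V_0)\|<\bar\rho$. Then every run from $V_0$ satisfies
\[
\|r(V_k)\|\le\kappa\Lambda_k\|r(V_0)\|\quad\text{for all }k,
\]
and some run satisfies $\|r(V_k)\|\ge\kappa^{-1}\Lambda_k\|r(V_0)\|$ for all $k$.
\item[(iii)] The method is locally convergent if and only if $\Lambda_k\to0$.
\end{enumerate}
In particular, a constant $\alpha$ gives local convergence if and only if $\alpha<1/\kappa$, and the worst-case rate is then exactly $\kappa\alpha$. If $\alpha_k\to0$, the local convergence is Q-superlinear.
\end{thm}
\begin{pf}
(i) By \eqref{eq:equiv} and Lemma~\ref{lem:greedy}, $\pi_k$ is optimal. The admissible errors $e=V_{k+1}-V^*$ are therefore those with
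\begin{equation}\label{eq:adm}
\|J^{\pi_k}e\|\le\alpha_k\|r(V_k)\|.
\end{equation}
They satisfy $\|e\|\le\alpha_k\|r(V_k)\|/(1-\gamma)$. With \eqref{eq:equiv}, this gives the bound on $\|V_{k+1}-V^*\|$. It also gives $2\gamma\|e\|<\delta^*$, so by Lemma~\ref{lem:greedy}
\[
\Psi(V^*+e)=\max_{\sigma:\,e\in C_\sigma}u(\sigma)\|J^\sigma e\|.
\]
By \eqref{eq:w} and Lemma~\ref{lem:eig}, the maximum of this expression subject to \eqref{eq:adm} is
\[
\alpha_k\|r(V_k)\|\max_\sigma w(\pi_k,\sigma)u(\sigma)=\kappa\alpha_k\,u(\pi_k)\|r(V_k)\|.
\]
Maximizing over the greedy $\pi_k$ gives $\kappa\alpha_k\Psi(V_k)$. Scaling a maximizer $e$ by $t\in[0,1]$ preserves \eqref{eq:adm} and scales $\Psi$ by $t$, so all smaller values occur.

(ii) By induction, (i) applies at every iteration, because
\[
\|r(V_k)\|\le\Psi(V_k)\le\Lambda_k\Psi(V_0)\le\kappa\Lambda_k\|r(V_0)\|<\bar\rho.
\]
Choosing a maximizing step each time gives $\Psi(V_k)=\Lambda_k\Psi(V_0)$, which implies the lower bound.

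(iii) Sufficiency follows from (ii). Suppose $\Lambda_k\not\to0$, and take any $V_0\ne V^*$ with $\kappa\|r(V_0)\|<\bar\rho$. Put $M_k=\max_{j\le k}\Lambda_j$. By (i) we can construct a run with
\[
\Psi(V_k)=\Psi(V_0)\Lambda_k/M_k.
\]
Indeed, the ratio of consecutive values is at most $\kappa\alpha_k$, and $\|r(V_k)\|\le\Psi(V_0)<\bar\rho$ throughout. If $\{\Lambda_k\}$ is bounded, then $\Lambda_k/M_k\not\to0$. If it is unbounded, then $\Lambda_k/M_k=1$ infinitely often. In both cases the run does not converge to $V^*$, and $V_0$ can be arbitrarily close to $V^*$.

The last assertions follow from (i)--(iii).~\qed
\end{pf}

Since $\kappa\le\frac{1+\gamma}{1-\gamma}$, Theorem~\ref{th:local} contains the local contraction theorem of \citet{G22b}. By Lemma~\ref{lem:kappa}, the range is strictly larger whenever $\tau^*<1$. It is all of $[0,1)$ exactly when the optimal transition matrix is unique. In that case $r$ is affine near $V^*$, and sufficiency is the classical result of \citet{DES}.

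We next fix the transitions and the costs and let $\gamma\to1$. The set $\Pi^*$ is constant for $\gamma$ close to one, since each $V^\pi$ is rational in $\gamma$ \citep{Blackwell}. The cones $C_\sigma$ are then constant too. Define a directed graph $\mathcal G$ on this set $\Pi^*$, with an edge $\pi\to\sigma$ if some $h\in\mathcal H^\pi\cap C_\sigma$ has $P^\sigma h\ne h$.

\begin{thm}[scaling of the local threshold]\label{th:scaling}
As $\gamma\to1$, we have $1/\kappa=\Theta((1-\gamma)^q)$. Here $q=1$ if $\mathcal G$ has a directed cycle. Otherwise $q=\ell/(\ell+1)$, where $\ell$ is the number of edges of a longest path in $\mathcal G$. Moreover, $q=0$ if and only if $\mathcal H^\pi$ is the same for all $\pi\in\Pi^*$.
\end{thm}
\begin{pf}
Let $\pi\to\sigma$ be an edge with witness $h$, where $\|h\|=1$. The vector $e=h/(1-\gamma)$ has $J^\pi e=h$, so
\[
w(\pi,\sigma)\ge\frac{\gamma\|(I-P^\sigma)h\|}{1-\gamma}-1.
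\]
With Lemma~\ref{lem:kappa}, this gives $w(\pi,\sigma)=\Theta(1/(1-\gamma))$.

If $\pi\to\sigma$ is not an edge, then $I-P^\sigma$ vanishes on the polyhedral cone $Z=\mathcal H^\pi\cap C_\sigma$. By the error bound of \citet{Hoffman}, the distance to the solution set of a feasible linear system is at most a constant times the constraint violation. So there is $c$, independent of $\gamma$, such that each $e\in C_\sigma$ lies within $c\|(I-P^\pi)e\|$ of $Z$. If $\|J^\pi e\|\le1$, then $(1-\gamma)\|e\|\le1$ and $\|(I-P^\pi)e\|\le2$. Hence
\[
\|J^\sigma e\|\le\|(I-P^\sigma)e\|+1\le4c+1,
\]
and $w(\pi,\sigma)=\Theta(1)$.

By \eqref{eq:kappa}, $q$ is the largest fraction of edges among the consecutive pairs of a cyclic sequence of distinct optimal policies. It equals one if $\mathcal G$ has a cycle. Otherwise the non-edges cut any cyclic sequence into paths with at most $\ell$ edges each. The fraction is then at most $\ell/(\ell+1)$, and closing a longest path attains this value.

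If the spaces $\mathcal H^\pi$ coincide, there are no edges. If they do not, take $h\in\mathcal H^\pi\setminus\mathcal H^{\pi'}$. After a change of sign, $(P^{\pi'}h)(s)<h(s)$ for some $s$. Any $\sigma$ with $h\in C_\sigma$ has $P^\sigma h\le P^{\pi'}h$, so $\pi\to\sigma$ is an edge.~\qed
\end{pf}

The local range is thus either bounded away from zero, as for every unichain MDP, or it shrinks at least as fast as $\sqrt{1-\gamma}$. An efficient general test for this alternative is unlikely. For $g=0$, an MDP is unichain if and only if $q=0$ and one arbitrarily chosen policy has a single recurrent class. Recognizing unichain MDPs is coNP-hard \citep{Tsitsiklis}, and hence so is deciding whether $q=0$.

\subsection{Theoretical Analysis: Global Convergence}\label{sec:global}

An \textit{$\alpha$-cycle} is a periodic run with $\alpha_k\equiv\alpha$ that avoids $V^*$ and uses pairwise distinct policies within a period. Its period is at least two, since period one would force $\|r(V_0)\|\le\alpha\|r(V_0)\|$. We define
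\[
\ag=\inf\big(\{\alpha\in[0,1):\text{an $\alpha$-cycle exists}\}\cup\{1\}\big).
\]
Once we fix the policies, and a state and sign attaining each $\|r(V_k)\|$, the conditions on an $\alpha$-cycle are linear inequalities. Its existence is therefore decided by finitely many linear programs. We show that these cycles are the only obstruction to convergence.

\begin{lem}\label{lem:splice}
Suppose that no $\alpha$-cycle exists, and let $\alpha_k\equiv\alpha$. Then no periodic run avoids $V^*$. Along any run that avoids $V^*$, if $i<j$ and $\pi_i=\pi_j$, then $\|r(V_j)\|<\|r(V_i)\|$.
\end{lem}
\begin{pf}
Suppose that $i<j$, $\pi_i=\pi_j$ and $\|r(V_j)\|\ge\|r(V_i)\|$. Then moving from $V_j$ to $V_{i+1}$ with policy $\pi_j$ is a step. Repeating the block $i+1,\dots,j$ therefore gives a run of period $j-i$.

Take a periodic run that avoids $V^*$ and has the smallest possible period $N$. It is not an $\alpha$-cycle, so $\pi_i=\pi_j$ for some $i\not\equiv j$ modulo $N$. We may label the indices so that $\|r(V_j)\|\ge\|r(V_i)\|$ and $i<j<i+N$. The construction above then shortens the period, a contradiction. This proves the first claim, and the same construction gives the second.~\qed
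\end{pf}

\begin{thm}[exact global convergence]\label{th:global}
For any finite MDP and any constant $\alpha\in[0,1)$, the method is globally convergent if and only if no $\alpha$-cycle exists. In particular, $\ag\le1/\kappa$, and global convergence fails for $\alpha>\ag$. If $\limsup_k\alpha_k<\ag$, every run converges to $V^*$, with $\Psi(V_{k+1})\le\kappa\alpha_k\Psi(V_k)$ for all large $k$.
\end{thm}
\begin{pf}
An $\alpha$-cycle does not converge to $V^*$. Suppose that none exists, and take a run that avoids $V^*$. By Lemma~\ref{lem:splice} and \eqref{eq:equiv}, the run is bounded. For each policy $\pi$ used infinitely often, $\|r(V_k)\|$ decreases to a limit $\rho_\pi$ along the iterations with $\pi_k=\pi$. It suffices to show that every $\rho_\pi$ is zero.

Assume $\rho_\pi>0$. From some iteration on, every pair $(\pi_k,\pi_{k+1})$ is one that occurs infinitely often. Between two later uses of $\pi$, these pairs form a closed walk. The walk contains a simple cycle $\sigma_0=\pi,\sigma_1,\dots,\sigma_{N-1}$, which we index modulo $N$.

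Let $U_{i+1}$ be an accumulation point of the iterates $V_{k+1}$ with $(\pi_k,\pi_{k+1})=(\sigma_i,\sigma_{i+1})$. By continuity, $\sigma_i$ is greedy at $U_i$ and
\[
\|r(U_i)\|=\rho_{\sigma_i},\qquad\|r^{\sigma_i}(U_{i+1})\|\le\alpha\rho_{\sigma_i}.
\]
So the pairs $(U_i,\sigma_i)$ form a periodic run. Since $U_0\ne V^*$ and runs never leave $V^*$, this run avoids $V^*$. This contradicts Lemma~\ref{lem:splice}.

The bound $\ag\le1/\kappa$ follows from Theorem~\ref{th:local}(iii), and an $\alpha$-cycle is also a cycle for every larger forcing term. If $\limsup_k\alpha_k<\ag$, a tail of any run is a run for some constant $\alpha<\ag$. It therefore converges, and Theorem~\ref{th:local}(i) eventually applies.~\qed
\end{pf}

Lower bounds on $\ag$ now require only the study of cycles. For an $\alpha$-cycle we write $J_i=J^{\pi_i}$, $r_i=r(V_i)$, $d_i=r^{\pi_i}(V_{i+1})$, $\rho=\max_i\|r_i\|$ and $\varepsilon=\alpha\rho$. Since $r_i\ge d_{i-1}$,
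\begin{equation}\label{eq:cyc}
\begin{gathered}
\|d_i\|\le\varepsilon,\qquad-\varepsilon\one\le r_i\le\rho\one,\\
J_i(V_{i+1}-V_i)=d_i-r_i.
\end{gathered}
\end{equation}
As $\varepsilon<\rho$, some entry of some $r_i$ equals $\rho$.

Fix a state $z$, and obtain $\hat P^\pi$ from $P^\pi$ by setting column $z$ to zero. Let $\varphi$ be the unique solution of $\varphi=\max_\pi(\one+\gamma\hat P^\pi\varphi)$, and put $L=\|\varphi\|$. The entry $\varphi(s)\ge1$ is the largest expected discounted time from $s$ to the next visit to $z$. Thus $L$ is at most $1/(1-\gamma)$, and also at most the largest expected undiscounted time to the next visit to $z$.

\begin{prop}\label{prop:bounds}
For all stage costs,
\[
\ag\ge\max\Big\{\frac{1-2\gamma\tau}{1+2\gamma\tau},\ \frac1{2L^2-1}\Big\}.
\]
In particular, $\ag$ is bounded away from zero uniformly in $\gamma$ and $g$ if $\tau<\frac12$, or if some state is reachable from every state under every policy. The latter holds for all ergodic MDPs.
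\end{prop}
\begin{pf}
Consider an $\alpha$-cycle, and put $\beta=\gamma\tau$ and $x_i=V_{i+1}-V_i$. Since $r^{\pi_{i+1}}(V_i)\le r_i$,
\[
r_{i+1}\le r_i+J_{i+1}x_i=d_i+\gamma(P^{\pi_i}-P^{\pi_{i+1}})x_i.
\]
By \eqref{eq:span} and \eqref{eq:cyc}, $\spn(x_i)\le(\rho+3\varepsilon)/(1-\beta)$. Hence $\rho\le\varepsilon+\beta(\rho+3\varepsilon)/(1-\beta)$, that is, $\alpha\ge(1-2\beta)/(1+2\beta)$.

For the second bound we combine the change of variables of \citet{AG} with an error propagation argument of the type used for approximate PI \citep{BT}. Related average-cost bounds are given by \citet{Murthy}. Define the nonnegative matrices $Q^\pi$ by
\[
Q^\pi y=\gamma\hat P^\pi y+\frac{y(z)}{\varphi(z)}\,(\varphi-\one-\gamma\hat P^\pi\varphi).
\]
They satisfy $Q^\pi\varphi=\varphi-\one$, so $(I-Q^\pi)^{-1}\ge0$ and $(I-Q^\pi)^{-1}\one=\varphi$. To a vector $e$ associate
\[
y=e-e(z)\one+(1-\gamma)e(z)\varphi.
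\]
Substitution gives $J^\pi e=(I-Q^\pi)y$ for every $\pi$.

Let $y_i$ correspond to $V_i-V^*$. Write $Q_i=Q^{\pi_i}$ and $Q^*=Q^{\pi^*}$, where $\pi^*\in\Pi^*$. As $r^{\pi_i}(V^*)\le0=r^{\pi^*}(V^*)$,
\begin{equation}\label{eq:sandwich}
(I-Q^*)y_i\le r_i\le(I-Q_i)y_i.
\end{equation}
With \eqref{eq:cyc}, this gives $y_i\ge-\varepsilon\varphi$. Moreover, the identity $(I-Q_i)(y_{i+1}-y_i)=d_i-r_i$ gives $y_{i+1}-y_i\le2\varepsilon\varphi$.

Let $M$ be the least number with $y_i\le M\varphi$ for all $i$. Then
\begin{align*}
y_{i+1}&=(y_i-r_i)+d_i+Q_i(y_{i+1}-y_i)\\
&\le Q^*y_i+\varepsilon\one+2\varepsilon(\varphi-\one)\\
&\le(M+2\varepsilon)\varphi-(M+\varepsilon)\one.
\end{align*}
At an entry where $y_{i+1}(s)=M\varphi(s)$, this yields $M+\varepsilon\le2\varepsilon L$. Finally, \eqref{eq:sandwich} gives
\[
r_i\le M\varphi+\varepsilon(\varphi-\one)\le(2L^2-1)\varepsilon\one,
\]
so $\alpha\ge1/(2L^2-1)$.~\qed
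\end{pf}

For example, if $\tau\le\frac13$, every $\alpha<\frac15$ gives global convergence for all $\gamma$ and all costs.

For generic costs we can say exactly when the global range survives as $\gamma\to1$. Let $\tilde\Pi$ be the set of policies that are greedy at some $V$. It does not depend on $\gamma$, because greediness depends only on $\gamma V$.

\begin{thm}[scaling of the global threshold]\label{th:dich}
Fix the transition probabilities. There is a finite union $\mathcal Z$ of hyperplanes in the space of stage costs with the following properties.
\begin{enumerate}
\item[(i)] If $g\notin\mathcal Z$ and $\mathcal H^\pi$ is the same for all $\pi\in\tilde\Pi$, then $\liminf_{\gamma\to1}\ag>0$. This covers every unichain MDP with $g\notin\mathcal Z$.
\item[(ii)] For any $g$, if these spaces are not all the same, then $\ag=O(\sqrt{1-\gamma})$.
\end{enumerate}
\end{thm}
\begin{pf}
(i) If $\mathcal H^\pi=\mathcal H^\sigma$, then $I-P^\sigma=B(I-P^\pi)$ for some matrix $B$. Hence
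\[
J^\sigma(J^\pi)^{-1}=B+(I-B)(1-\gamma)(J^\pi)^{-1}.
\]
This is a bounded rational function of $\gamma\in(0,1)$, so it has a limit $G$ as $\gamma\to1$. Therefore
\[
r^\sigma(V^\pi)=J^\sigma(J^\pi)^{-1}g^\pi-g^\sigma\to Gg^\pi-g^\sigma.
\]
If $\sigma(s)\ne\pi(s)$, entry $s$ of this limit is a linear form in $g$ in which $g(s,\sigma(s))$ has coefficient $-1$. Let $\mathcal Z$ be the union of the kernels of all these forms, over all pairs with $\mathcal H^\pi=\mathcal H^\sigma$.

Under the hypotheses of (i), there are $\bar K,R,\delta>0$ such that, for $\gamma$ near one and all $\pi,\sigma\in\tilde\Pi$,
\begin{gather*}
\|J^\sigma(J^\pi)^{-1}\|\le\bar K,\qquad\|r^\sigma(V^\pi)\|\le R,\\
|r^\sigma(V^\pi)(s)|\ge\delta\quad\text{whenever }\sigma(s)\ne\pi(s).
\end{gather*}
The remaining entries of $r^\sigma(V^\pi)$ are zero. Suppose that an $\alpha$-cycle exists with $2\bar K\alpha\le1$ and $2R(1+\bar K)\alpha<\delta$. Since $V_{i+1}=V^{\pi_i}+J_i^{-1}d_i$,
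\[
r_{i+1}=r^{\pi_{i+1}}(V^{\pi_i})+J_{i+1}J_i^{-1}d_i.
\]
Thus $\rho\le R+\bar K\alpha\rho$, and so $\rho\le2R$. By \eqref{eq:cyc}, every entry of $r^{\pi_{i+1}}(V^{\pi_i})$ is at least $-(1+\bar K)\varepsilon>-\delta$. This vector is therefore nonnegative, and it is nonzero because $\pi_{i+1}\ne\pi_i$. Hence
\[
V^{\pi_i}-V^{\pi_{i+1}}=J_{i+1}^{-1}r^{\pi_{i+1}}(V^{\pi_i})
\]
is nonnegative and nonzero for every $i$. These differences sum to zero over a period, a contradiction.

(ii) There are $\pi,\sigma\in\tilde\Pi$, a state $s$ and $h\in\mathcal H^\pi$ with $\|h\|=1$ and $c=(h-P^\sigma h)(s)>0$. Put $A=\gamma c/(1-\gamma)-1$. Fix $\gamma$ with $A>1$ and $\alpha\in(A^{-1/2},1)$. Let $\pi$ be greedy at $U$, and set
\[
V_0=U+\frac{t}{1-\gamma}\one,\qquad V_1=V^\pi+\frac{\alpha\|r(V_0)\|}{1-\gamma}h.
\]
Then $\pi$ is greedy at $V_0$, and moving to $V_1$ is a step. As $t\to\infty$, we have $\|r^{\pi'}(V_0)\|=t+O(1)$ for every policy $\pi'$, while
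\[
\|r(V_1)\|\ge r^\sigma(V_1)(s)\ge\alpha At+O(1).
\]
Since $\alpha^2A>1$, moving from $V_1$ back to $V_0$ is also a step for large $t$. This run does not converge, so $\ag\le A^{-1/2}$ by Theorem~\ref{th:global}.~\qed
\end{pf}

\section{Analytical Evaluation}\label{sec:examples}

We evaluate the results on three families of MDPs. The first shows that the list of exponents in Theorem~\ref{th:scaling} cannot be shortened.

\begin{prop}
Every $q\in\{0,\frac12,\frac23,\dots\}\cup\{1\}$ occurs.
\end{prop}
\begin{pf}
Take zero costs, so that every policy is optimal. A single policy gives $q=0$. Two absorbing states and a third state that chooses between them give a cycle in $\mathcal G$, and so $q=1$.

For $q=(n-1)/n$ with $n\ge2$, let an action at $s$ be a set $B\subseteq\mathcal S\setminus\{s\}$. It moves to each element of $B$ with probability $1/n$ and otherwise stays at $s$. Then $h\in C_\sigma$ if and only if each $\sigma(s)$ contains all states with smaller $h$ than $s$ and none with larger $h$. So $\pi\to\sigma$ is an edge exactly when $\mathcal H^\pi\cap C_\sigma$ contains a nonconstant vector.

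Suppose that states $1,\dots,j$ are absorbing under $\pi$, with $j\ge2$. Let $h\in\mathcal H^\pi$ be the probability of absorption in $j$. It is nonconstant and minimal on $1,\dots,j-1$, so there is an edge to a policy that keeps these states absorbing. Starting from $j=n$ gives a walk with $n-1$ edges.

Conversely, let $h$ and $h'$ witness consecutive edges $\pi\to\sigma\to\sigma'$, and let $X$ and $X'$ be their sets of minimizers. Under $\sigma$, each state outside $X$ moves with positive probability to every state of $X$. A nonempty set closed under $\sigma$ therefore either lies in $X$ or contains $X$. The set $X'$ and the set of maximizers of $h'$ are closed and disjoint, and the latter meets $X$. Hence $X'$ is a proper subset of $X$. No walk has more than $n-1$ edges, so $\mathcal G$ is acyclic and $\ell=n-1$.~\qed
\end{pf}

The second example shows that the condition $\tau<\frac12$ in Proposition~\ref{prop:bounds} is sharp, and that $\mathcal Z$ cannot be omitted in Theorem~\ref{th:dich}.

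\begin{prop}
There is a unichain MDP with three states and $\tau=\frac12$ such that, for every $\gamma$, we have $\kappa=1$ and
\[
\frac{1-\gamma}{1+\gamma}\le\ag\le\frac{2(1-\gamma)}{2+\gamma}.
\]
\end{prop}
\begin{pf}
Number the states $1,2,3$ modulo three. Action $\pm$ at $s$ leads to $s$ or $s\pm1$ with equal probability. Action $-$ costs $0$ and action $+$ costs $1$. Then $\tau=\frac12$ and the MDP is unichain. The optimal policy is unique, so $\kappa=1$. The lower bound is Proposition~\ref{prop:bounds}.

With $c=1/(2(1-\gamma))$, set
\[
V_0=c\one+\gamma^{-1}(1,0,-1),\quad V_1=c\one+\gamma^{-1}(-1,1,0).
\]
At $V_0$, the value of action $+$ exceeds that of action $-$ by $(\frac32,0,\frac32)$, so $\pi_0=(-,+,-)$ is greedy. Direct substitution gives
\[
r(V_0)(1)=\tfrac12+\gamma^{-1},\quad r^{\pi_0}(V_1)=(\gamma^{-1}-1)(-1,1,0).
\]
So moving to $V_1$ is a step for $\alpha=2(1-\gamma)/(2+\gamma)$. The vector $V_1$ is a cyclic shift of $V_0$, and the MDP is invariant under this shift. Repeating the step gives an $\alpha$-cycle.~\qed
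\end{pf}

The converse statements so far allow an arbitrary inner solver, so one might hope that GMRES avoids the worst case. The third example shows that it does not. Building a matrix to enforce a prescribed GMRES behavior is an idea familiar from \citet{GPS}. Here the matrix must also come from an MDP, and the behavior must recur after each policy change.

\begin{prop}\label{prop:gmres}
Let $\gamma\in[\frac12,1)$ and $W\ge2$. Then iGMRES-PI with constant $\alpha\in[0,1)$ has, for every $\alpha\ge\frac{1-\gamma}{1+\gamma}$, a finite MDP on which it oscillates with period two from points arbitrarily close to $V^*$. The greedy policy is unique at every iterate.
\end{prop}
\begin{pf}
Put $z_1=1-\gamma$, $z_2=\frac{2\gamma}{1+\gamma}$, $\omega=\frac{1+\gamma}{\gamma(1-\gamma)}$ and $\chi(z)=(1-z)(1-\omega z)$. Then $z_1<z_2<1$ and
\[
\chi(z_1)=\chi(z_2)=-1,\qquad\chi(1)=0.
\]

\textit{The MDP.} All costs are zero, so $V^*=0$. There are two absorbing states $s_+,s_-$ and three decision states, each of which chooses to move to $s_+$ or to $s_-$. There are also $2N$ auxiliary states $t$ with one action. Such a state stays put with probability $\nu=(1-z_2)/\gamma\in(0,1)$, and moves to $s_\pm$ with probability $(1-\nu)(1\pm x_t)/2$. The numbers $x_t\in[-1,1]$, and the numbers $y_t$ below, will be chosen later.

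We list a vector by its entries at $s_\pm$, at a decision state and at $t$. Define
\[
f_1=(\pm1,-1,x_t),\quad f_2=(0,0,y_t),\quad f_3=(0,2,0),
\]
and $V_0=f_1+f_2+f_3$. The unique greedy policy at $V_0$ sends the decision states to $s_-$. Its matrix $J$ satisfies $Jf_1=z_1f_1$, $Jf_2=z_2f_2$ and $Jf_3=f_3$. Set
\[
V_1=\chi(J)V_0=-f_1-f_2,\quad b=JV_0,\quad d=JV_1.
\]
With $\xi_t=z_1x_t+z_2y_t$ and $\eta_t=z_1^2x_t+z_2^2y_t$, we have
\begin{gather*}
b=(\pm z_1,\,1+\gamma,\,\xi_t),\qquad d=(\mp z_1,\,z_1,\,-\xi_t),\\
Jb=(\pm z_1^2,\,2-z_1^2,\,\eta_t).
\end{gather*}

\textit{The parameters.} Let $c_1=z_1(3\gamma-2z_1)>0$, $c_2=6z_1-5z_1^3$ and $c_3>0$. On $N$ auxiliary states take
\[
(\xi_t,\eta_t)=N^{-1/2}\big(\sqrt{c_1},\,c_2/\sqrt{c_1}\big),
\]
and on the other $N$ take $(\xi_t,\eta_t)=(0,\sqrt{c_3/N})$. The linear map $(x_t,y_t)\mapsto(\xi_t,\eta_t)$ is invertible. For any given $c_3$, a large $N$ therefore ensures $|x_t|\le1$ and $|\xi_t|\le z_1$. Then $\|b\|=1+\gamma$ and $\|d\|=1-\gamma$.

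\textit{The first inner iteration.} Its residual is $b-\omega_1Jb$, where $\omega_1=b^\top Jb/\|Jb\|_2^2$. The numerator does not depend on $c_3$ or $N$, and the denominator is at least $c_3$. We fix $c_3$ so large that the residual at a decision state exceeds $\alpha(1+\gamma)$. The stopping test then fails.

\textit{The second inner iteration.} Since $\|\xi\|_2^2=c_1$ and $\xi^\top\eta=c_2$,
\begin{align*}
d^\top Jb&=-2z_1^3+3z_1(2-z_1^2)-c_2=0,\\
d^\top(b-d)&=-4z_1^2+6\gamma z_1-2c_1=0.
\end{align*}
As $b-d=(1+\omega)Jb-\omega J^2b$, the vector $d$ is orthogonal to both $Jb$ and $J^2b$. Moreover, $V_1-V_0=\omega Jb-(1+\omega)b$. Hence $V_1$ is the second GMRES iterate. It passes the test, because $\|d\|=\frac{1-\gamma}{1+\gamma}\|b\|$.

\textit{The next outer iteration.} Let $D$ change the sign of all entries except those at the decision states, so that $V_1=DV_0$. The unique greedy policy at $V_1$ sends the decision states to $s_+$. Its matrix multiplies $Df_1,Df_2,Df_3$ by $z_1,z_2,1$, respectively. Since $D$ preserves both norms, the next inner loop is the image of the previous one under $D$, and it returns $DV_1=V_0$. Scaling $V_0$ by a small positive factor scales the whole run.~\qed
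\end{pf}

\section{Conclusions \& Future Work}

For every finite MDP we have characterized the forcing sequences under which inexact policy iteration converges locally, its exact worst-case local rate, and the constant forcing terms under which it converges globally. The bound $(1-\gamma)/(1+\gamma)$ is the extreme case of the local threshold $1/\kappa$, and for $\gamma\ge\frac12$ it cannot be improved over all MDPs even for GMRES. On all ergodic MDPs, and on unichain MDPs with generic costs, a forcing term that is independent of $\gamma$ suffices for global convergence.

The thresholds are exact for the class of all inner solvers, and a particular solver may tolerate more on a particular MDP. Open questions include the order of $\ag$ as $\gamma\to1$ outside case (i) of Theorem~\ref{th:dich}, the extension of Proposition~\ref{prop:gmres} to $\gamma<\frac12$ and to $W=1$, and whether GMRES attains the global threshold.

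\end{document}
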